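\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Grad}{\textsc{Grad}}
\newcommand{\Extend}{\textsc{Extend}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\tm}{\operatorname{tm}}

\title{The Complexity of Non-smooth Non-convex Optimization\\ at Every Radius through Recursive Extrapolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rate $\epsilon^{-3}\delta^{-1}$ for finding a $(\delta,\epsilon)$-stationary point of a Lipschitz function is widely regarded as optimal, but the first-order lower bounds behind this view require $\delta\gtrsim\epsilon$. We show that the rate is not optimal in general. Over the whole parameter range, the dimension-free complexity is
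\[
\epsilon^{-3}\delta^{-1}\exp\Big(-\Theta\big(\epsilon\sqrt{\log(1/\delta\epsilon)}\big)\Big)
\]
up to constant factors. Thus the known rate is tight exactly when $\log(1/\delta)=O(\epsilon^{-2})$, and $o(1/\delta)$ queries suffice for every fixed $\epsilon$. The upper bound places the online-to-non-convex conversion inside a recursive extrapolation scheme and needs only stochastic gradients. The lower bound holds for all randomized algorithms, even with exact values and subdifferentials. The same phenomenon occurs for objectives that are both Lipschitz and smooth: gradient descent is not optimal for them, and we determine by how much.
\end{abstract}

\section{Introduction}

Training a neural network means minimizing a function that is neither convex nor smooth. For such objectives, the standard attainable goal is the $(\delta,\epsilon)$-stationarity of \citet{zhang2020}: some average of gradients taken within distance $\delta$ of the output should have norm at most $\epsilon$. The radius $\delta$ is what makes the problem tractable, so it is important to know what it costs to make $\delta$ small.

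Suppose that the objective is $G$-Lipschitz and that the initial suboptimality is at most $\gamma$. The problem then has two dimensionless parameters,
\[
\kappa\triangleq\frac{G}{\epsilon},\qquad \Lambda\triangleq\frac{\gamma}{\delta\epsilon}~.
\]
The online-to-non-convex conversion of \citet{cutkosky2023} finds a $(\delta,\epsilon)$-stationary point with $O(\kappa^2\Lambda)=O(G^2\gamma\epsilon^{-3}\delta^{-1})$ stochastic gradients. It spends about $\kappa^2$ queries to lower the objective by $\delta\epsilon$, and it does so about $\Lambda$ times. The same paper proves a matching lower bound, and \citet{kornowski2026} has since proved one for exact gradients and zero-respecting algorithms.

Both lower bounds assume $\Lambda\le O(\kappa^2)$, which is $\delta\gtrsim\epsilon$ when $G=\gamma=1$. The restriction may look like an artifact, but it hides the entire dependence on $\delta$. For fixed $\epsilon$, the best lower bound that we know of for randomized algorithms is $\Omega(\log(1/\delta))$ \citep{kornowski2022}, against an upper bound of $O(1/\delta)$.

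In this paper we show that neither of these is the truth. For all $\kappa$ and $\Lambda$ larger than a universal constant, the number $N$ of queries needed in the worst case satisfies
\begin{equation}\label{eq:main}
c\,\kappa^2\Lambda\exp\Big(-C\frac{\sqrt{\ln\Lambda}}{\kappa}\Big)\ \le\ N\ \le\ C\,\kappa^2\Lambda\exp\Big(-c\frac{\sqrt{\ln\Lambda}}{\kappa}\Big),
\end{equation}
where $c,C>0$ are universal constants. The saving has a geometric explanation. A path along which a Lipschitz function decreases steadily cannot be much longer than the distance between its endpoints. It is therefore nearly straight at most scales, and a straight piece can be extrapolated instead of walked.

Our contributions are the following:
\begin{itemize}
\item A black-box procedure that accelerates any descent method on any Lipschitz function (Theorem~\ref{thm:extend}). Applied to the online-to-non-convex conversion, it gives the upper bound in \eqref{eq:main} without using function values (Corollary~\ref{cor:upper}). To our knowledge this is the first dimension-free $o(1/\delta)$ guarantee for general Lipschitz objectives.
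\item The lower bound in \eqref{eq:main}, for every randomized algorithm and every local oracle (Theorem~\ref{thm:lower}). In particular, the rate $\kappa^2\Lambda$ is optimal if and only if $\Lambda\le e^{O(\kappa^2)}$, and no algorithm achieves $O(\delta^{-0.99})$ for a small fixed $\epsilon$.
\item The corresponding upper and lower bounds for $\epsilon$-stationary points of objectives that are $G$-Lipschitz and $H$-smooth (Theorem~\ref{thm:smooth}). The optimal dependence on $H$ turns out to be sublinear.
\end{itemize}

\section{Definitions and Setup}\label{sec:setup}

We consider a $G$-Lipschitz function $F:\R^d\to\R$ with $F(0)-\inf F\le\gamma$. Norms are Euclidean unless marked otherwise. A function is $H$-smooth if its gradient is $H$-Lipschitz. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

Our main algorithm uses a \emph{stochastic gradient oracle}. Each call $\Grad(x)$ uses fresh randomness and satisfies $\E\|\Grad(x)\|^2\le G^2$, and $\E[\Grad(x)]=\nabla F(x)$ wherever $F$ is differentiable. Our lower bounds allow any \emph{local oracle}, meaning one that gives the same answer at $x$ for any two functions that agree near $x$. Such an oracle can report the value, the whole Clarke subdifferential $\partial F(x)$, and any derivatives that exist. Since the upper bound uses the weaker oracle and the lower bound the stronger one, \eqref{eq:main} holds for both.

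\subsection{$(\delta,\epsilon)$-Stationary Points}

\begin{Definition}[\citealp{goldstein1977,zhang2020}]
Let $\partial_\delta F(x)$ be the convex hull of $\bigcup_{\|y-x\|\le\delta}\partial F(y)$. The point $x$ is \textbf{$(\delta,\epsilon)$-stationary} if $\partial_\delta F(x)$ contains a vector of norm at most $\epsilon$.
\end{Definition}

The quantity $N$ in \eqref{eq:main} is the least number of queries that suffices, in every dimension, to output such a point with probability $2/3$. \citet{cutkosky2023} also ask that the points whose gradients are averaged have mean $x$. Our lower bound covers that stricter notion, and our algorithm meets it when $F$ is differentiable.

For upper bounds we may assume that $F$ is differentiable. Indeed, let $p=\min(\delta/2,\gamma/G)$, let $u$ be uniform on the unit ball, and put $F_p(x)=\E F(x+pu)$. Then $F_p$ is differentiable and has the oracle $\Grad(x+pu)$ \citep[Proposition 2]{cutkosky2023}. It is $G$-Lipschitz, its initial gap is at most $2\gamma$, and $\nabla F_p(x)\in\partial_pF(x)$ \citep[Theorem 3.1]{lin2022}. So it is enough to run our algorithm on $F_p$ with radius $\delta/2$.

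\subsection{Online-to-Non-Convex Conversion}

We recall the algorithm of \citet{cutkosky2023}. An \emph{epoch} consists of $T$ steps. With $D=\delta/T$, and with the increment $\Delta_n$ reset to zero at the start of each epoch, a step is
\[
x_n=x_{n-1}+\Delta_n,\quad w_n=x_{n-1}+s_n\Delta_n,\quad g_n=\Grad(w_n),\quad
\Delta_{n+1}=\Pi_{\|\Delta\|\le D}\Big[\Delta_n-\frac{D}{G\sqrt T}g_n\Big],
\]
where $s_n$ is uniform on $[0,1]$. Let $\overline w^k$ and $\overline\nabla^k$ be the averages of $w_n$ and $\nabla F(w_n)$ over epoch $k$. The points of one epoch lie on a path of length at most $\delta$, so $\overline\nabla^k\in\partial_\delta F(\overline w^k)$. We need the following pathwise form of their analysis, which is proved in Appendix~\ref{app:otnc}.

\begin{Lemma}\label{lem:otnc}
Suppose $F$ is differentiable, and let $B$ epochs lead from $x$ to $x'$. Then $\|x'-x\|\le B\delta$, and there is a random variable $\mathcal E\ge0$ with $\E[\mathcal E]\le 3B\delta G/\sqrt T$ such that
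\[
F(x)-F(x')\ge\delta\sum_{k=1}^B\|\overline\nabla^k\|-\mathcal E~.
\]
\end{Lemma}

\subsection{Related Work}

With exact gradients, the rate $\tilde O(\epsilon^{-3}\delta^{-1})$ is due to \citet{zhang2020}; see also \citet{davis2022,tian2022}. Dimension-free guarantees require randomization \citep{jordan2023}. \citet{zhang2020} prove an $\Omega(1/\delta)$ lower bound, but only for deterministic algorithms that do not see function values. \citet{kornowski2022} ask for a lower bound polynomial in $1/\delta$ for randomized algorithms. Theorem~\ref{thm:lower} gives one even when $\epsilon$ is fixed.

The lower bounds of \citet{cutkosky2023} and \citet{kornowski2026} rest on chains in the style of \citet{carmon2020} and \citet{arjevani2023}. Such a chain is a sum of about $\Lambda$ terms, and its Lipschitz constant grows like $\epsilon\sqrt\Lambda$. This is the origin of the condition $\Lambda\le O(\kappa^2)$. In the stochastic zeroth-order model, \citet{xia2026} reach $\Lambda\le\kappa^{2p}$ for each fixed $p$, with constants depending on $p$. For unrestricted $\Lambda$ they obtain logarithmic growth, and they leave the true dependence on the initial gap open. Improvements over gradient descent are known in very low dimension \citep{chewi2023,hollender2023}, whereas our bounds do not depend on the dimension.

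Several of our ingredients have precedents. Repeating a successful displacement is the pattern move of \citet{hooke1961}, and our acceptance test is in the spirit of \citet{armijo1966}. The fact that a curve of bounded length is flat at most scales underlies the traveling salesman theorem of \citet{jones1990}. In the lower bound we use the regularization of \citet{lasry1986}, the blockwise shifted median of \citet{kornowski2026}, and the random rotation method \citep{nemirovski1983,woodworth2017,carmon2020}. The new ingredients are the analysis in Theorem~\ref{thm:extend} and the constructions in Propositions~\ref{prop:P} and~\ref{prop:Q}.

\section{Recursive Extrapolation}

In this section we treat the underlying optimizer as a black box. An \emph{$(r,\mu)$-descent routine} $\D$ takes a point $x$ and either halts the whole computation (because it has found a stationary point) or returns $v$ with
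\[
\|v\|\le r,\qquad F(x+v)\le F(x)-\mu r~.
\]
Calling $\D$ repeatedly gives a decrease of $2^J\mu r$ after $2^J$ calls. We want a comparable decrease from far fewer calls.

The natural attempt is to double a step $v$ and keep $2v$ whenever the decrease is nearly doubled as well. The difficulty lies in the word ``nearly''. Under a lenient threshold, the losses accumulate over the scales. Under a strict one, the function can defeat every attempt with a very slight bend. The way out is to notice that a bend is also useful. If two consecutive steps point in different directions, their sum achieves the combined decrease over a shorter distance. We record this advantage and spend it on later extrapolations. Fix $J\ge1$, write $r_j=2^jr$, and define the \emph{surplus} of a step $v$ at scale $j$ by
\[
\sigma_j(x,v)\triangleq\frac{F(x)-F(x+v)}{\mu r_j}-\frac{\|v\|^2}{2r_j^2}-\frac12+\frac{j}{4J}~.
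\]
Algorithm~\ref{alg:extend} extrapolates whenever the surplus stays non-negative. To allow for noise, we call a test \emph{valid} if it accepts only when the surplus is at least $0$ and rejects only when the surplus is at most $1/\sqrt J$.

\begin{algorithm}[t]
\caption{Recursive Extrapolation: $\Extend(j,x)$}\label{alg:extend}
\begin{algorithmic}
\STATE{\bfseries Input:} Scale $j\in\{0,\dots,J\}$, point $x$, descent routine $\D$
\STATE{\bfseries if} $j=0$ {\bfseries then return} $\D(x)$
\STATE Set $v_1=\Extend(j-1,x)$
\STATE Test the surplus $\sigma_j(x,2v_1)$
\STATE{\bfseries if} the test accepts {\bfseries then return} $2v_1$
\STATE Set $v_2=\Extend(j-1,x+v_1)$
\STATE{\bfseries return} $v_1+v_2$
\end{algorithmic}
\end{algorithm}

\begin{Theorem}\label{thm:extend}
Suppose $F$ is $G$-Lipschitz, $\D$ is an $(r,\mu)$-descent routine, and all tests are valid. Let $\lambda=1+G/\mu$. Then, at every moment during $\Extend(J,x)$, the number of calls to $\D$ plus the number of tests so far is at most
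\[
8\cdot2^J\exp\Big(-\frac{\sqrt J}{54\lambda}\Big)~.
\]
Unless $\D$ halts the computation, the result $v$ satisfies $F(x+v)\le F(x)-2^J\mu r/4$.
\end{Theorem}

\begin{proof}
Define the \emph{cost} of a computation to be its number of calls to $\D$ plus one quarter of its number of accepted tests. Set
\[
\nu=\frac{\lambda}{\sqrt J},\qquad \psi(\sigma)=3-\frac{\nu}{\sigma+\nu},\qquad \beta=\frac1{54\lambda\sqrt J},\qquad q=2(1-\beta)\ge\frac74~.
\]
On $[0,\infty)$, the function $\psi$ is concave and increasing with values in $[2,3]$. We claim that any completed invocation $\Extend(j,x)$ returns a $v$ satisfying
\begin{equation}\label{eq:invariant}
\|v\|\le r_j,\qquad \sigma\triangleq\sigma_j(x,v)\ge0,\qquad \text{cost}\le\tfrac12\psi(\sigma)q^j~.
\end{equation}
The norm bound is clear, and we prove the rest by induction. For $j=0$ we have $\sigma\ge1-\frac12-\frac12=0$ and the cost is $1$. If $j\ge1$ and the test accepts, then $\sigma\ge0$ and the cost is at most $\frac32q^{j-1}+\frac14\le q^j$.

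Suppose that the test rejects. Let $\bar\sigma\ge0$ be the mean of $\sigma_{j-1}(x,v_1)$ and $\sigma_{j-1}(x+v_1,v_2)$, and let $\theta=\|v_1-v_2\|/r_j$. The parallelogram law gives
\[
\sigma=\bar\sigma+\frac{\theta^2}{2}+\frac1{4J}\ \ge0~.
\]
The map $u\mapsto\sigma_j(x,r_ju)$ is $\lambda$-Lipschitz on the unit ball, and the points $2v_1/r_j$ and $(v_1+v_2)/r_j$ are at distance $\theta$. The rejection therefore implies $\sigma\le1/\sqrt J+\lambda\theta$. By Cauchy--Schwarz,
\[
(\sigma+\nu)^2\le\lambda^2\Big(\theta+\frac2{\sqrt J}\Big)^2\le18\lambda^2\Big(\frac{\theta^2}2+\frac1{4J}\Big)=18\lambda^2(\sigma-\bar\sigma)~.
\]
Concavity now yields
\[
\psi(\sigma)-\psi(\bar\sigma)\ge\frac{\nu(\sigma-\bar\sigma)}{(\sigma+\nu)^2}\ge\frac{\nu}{18\lambda^2}=3\beta\ge\beta\psi(\sigma)~.
\]
By induction and concavity again, the two recursive invocations together cost at most $\psi(\bar\sigma)q^{j-1}\le(1-\beta)\psi(\sigma)q^{j-1}=\frac12\psi(\sigma)q^j$. This proves \eqref{eq:invariant}. At $j=J$, the inequality $\sigma\ge0$ gives the stated decrease.

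Before the top invocation finishes, the cost so far comes from completed invocations at distinct scales below $J$ and from at most one pending call. It is thus at most $1+\frac32\sum_{j<J}q^j\le2q^J$. The same bound holds at the end, by \eqref{eq:invariant}. There are never more rejections than calls, so calls and tests together number at most four times the cost. Finally, $q^J\le2^Je^{-\beta J}$.
\end{proof}

\subsection{Guarantees for Non-Smooth Non-Convex Functions}

We now build $\D$ from the online-to-non-convex conversion. This gives our main algorithmic result.

\begin{Corollary}\label{cor:upper}
Suppose $\kappa,\Lambda\ge2$. There is an algorithm that outputs a $(\delta,\epsilon)$-stationary point with probability at least $2/3$ and makes at most
\[
C\,\frac{G^2\gamma}{\delta\epsilon^3}\exp\Big(-c\,\frac{\epsilon}{G}\sqrt{\ln\frac{\gamma}{\delta\epsilon}}\Big)
\]
calls to a stochastic gradient oracle.
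\end{Corollary}

For fixed $G$, $\gamma$ and $\epsilon$, this improves on $1/\delta$ by a factor that exceeds every power of $\log(1/\delta)$. It may be surprising that no function values are needed. The reason is that a test needs the decrease along a segment only to an accuracy proportional to the length of the segment. The number of stochastic gradients this takes is the same at every scale.

\begin{proof}
Assume that $F$ is differentiable, as explained in Section~\ref{sec:setup}. Let $J$ be the least positive integer with $J^22^J>64\Lambda$. Then $J^22^J\le512\Lambda$ and $J\ge\frac12\ln\Lambda$. Set
\[
B=J^2,\qquad T=\lceil(48\kappa)^2\rceil,\qquad r=B\delta,\qquad\mu=\epsilon/16~.
\]
Thus $\lambda\le17\kappa$. Let $N_0$ be the bound of Theorem~\ref{thm:extend}, rounded up.

\emph{Estimates.} For $s$ uniform on $[0,1]$, the variable $-\langle\Grad(x+sv),v\rangle$ has mean $F(x)-F(x+v)$ and second moment at most $G^2\|v\|^2$. A fresh call to $\Grad$ at a uniformly chosen point $w_n$ of epoch $k$ has mean $\overline\nabla^k$ and second moment at most $G^2$. We average such samples, take the norm in the second case, and then take the median of $O(\log(1/p))$ repetitions. With $p=1/(810N_0)$, we have $\log(1/p)=O(J)$. So $O(\kappa^2J^2)$ queries estimate any one of the following, with failure probability at most $p$:
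\begin{itemize}
\item $\|\overline\nabla^k\|$ to within $\epsilon/4$;
\item $F(x)-F(x+v)$ to within $\epsilon r/32$, when $\|v\|\le r$;
\item $\sigma_j(x,v)$ to within $1/(2\sqrt J)$, when $\|v\|\le r_j$.
\end{itemize}
A test accepts if its estimate is at least $1/(2\sqrt J)$. An accurate estimate makes the test valid.

\emph{The descent routine.} On input $x$, the routine $\D$ repeats the following \emph{trial}. Run $B$ epochs from $x$, ending at $x'$, and choose $k\in\{1,\dots,B\}$ uniformly. If the estimate of $\|\overline\nabla^k\|$ is at most $3\epsilon/4$, halt and output $\overline w^k$. Otherwise, if the estimate of $F(x)-F(x')$ is at least $3\epsilon r/32$, return $x'-x$. With accurate estimates, any output is $(\delta,\epsilon)$-stationary and any returned step decreases $F$ by at least $\mu r$.

Call a trial \emph{good} if $\|\overline\nabla^k\|\le\epsilon/2$ or $F(x)-F(x')\ge\epsilon r/8$. With accurate estimates, a good trial ends the call to $\D$. By Lemma~\ref{lem:otnc} and Markov's inequality, $\mathcal E\le\epsilon r/8$ with probability at least $1/2$. On that event, either the decrease is at least $\epsilon r/8$, or the mean of the $B$ norms $\|\overline\nabla^k\|$ is at most $\epsilon/4$. In the latter case at least half of them are at most $\epsilon/2$. Hence each trial is good with conditional probability at least $1/4$.

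\emph{The algorithm.} Run $\Extend(J,0)$, and give up rather than exceed $40N_0$ trials or $N_0$ tests. This uses $O(N_0\kappa^2J^2)$ queries, which is the claimed bound. At most $81N_0$ estimates are made, so all are accurate with probability at least $9/10$. The expected number of trials needed to see $N_0$ good ones is at most $4N_0$. So the probability of performing $40N_0$ trials, fewer than $N_0$ of them good, is at most $1/10$. Outside these two failure events, Theorem~\ref{thm:extend} shows that the algorithm does not give up. Nor can $\Extend(J,0)$ return, because $2^J\mu r/4>\gamma$. Therefore $\D$ halts with a $(\delta,\epsilon)$-stationary point.
\end{proof}

\section{Deterministic and Smooth Case}

For $H$-smooth objectives, gradient descent finds a point with $\|\nabla F(x)\|\le\epsilon$ in $O(\gamma H\epsilon^{-2})$ steps. This is optimal when the size of the gradient is unrestricted \citep{carmon2020}. Any fixed bound on the gradient changes the answer.

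\begin{Theorem}\label{thm:smooth}
Let $\kappa=G/\epsilon$ and $\Lambda_H=\gamma H/\epsilon^2$ exceed a universal constant, and consider $G$-Lipschitz, $H$-smooth objectives with initial gap at most $\gamma$.
\begin{enumerate}
\item A deterministic algorithm finds $x$ with $\|\nabla F(x)\|\le\epsilon$ using at most $C\Lambda_H\exp(-c\sqrt{\ln\Lambda_H}/\kappa)$ exact values and gradients.
\item In sufficiently high dimension, any randomized algorithm that does so with probability $2/3$ needs at least $c\Lambda_H\exp(-C\sqrt{\ln\Lambda_H}/\kappa)$ queries to any local oracle.
\end{enumerate}
\end{Theorem}

\begin{proof}
Let $\D(x)$ halt if $\|\nabla F(x)\|\le\epsilon$, and return $-\frac{\epsilon}{H}\nabla F(x)/\|\nabla F(x)\|$ otherwise. By smoothness, this is an $(\epsilon/H,\epsilon/2)$-descent routine. Each test can be done exactly with two function values. Apply Theorem~\ref{thm:extend} with the least $J$ such that $2^J>8\Lambda_H$. A return would decrease $F$ by more than $\gamma$, so $\D$ halts within the stated number of queries. The second part is proved in Appendix~\ref{app:rotation}.
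\end{proof}

\section{Lower Bounds}

The factor $\exp(-c\sqrt{\ln\Lambda}/\kappa)$ could be mistaken for a by-product of our potential function. The next theorem shows that it belongs to the problem. We outline the argument here and give the full proof in Appendix~\ref{app:lower}.

\begin{Theorem}\label{thm:lower}
Suppose $\kappa$ and $\Lambda$ exceed a universal constant. There is a dimension $d$ with the following property. For every randomized algorithm using a local oracle, there is a $G$-Lipschitz $F:\R^d\to\R$ with $F(0)-\inf F\le\gamma$ such that, with probability at least $9/10$, none of the first
\[
c\,\frac{G^2\gamma}{\delta\epsilon^3}\exp\Big(-C\,\frac{\epsilon}{G}\sqrt{\ln\frac{\gamma}{\delta\epsilon}}\Big)
\]
queries is $(\delta,\epsilon)$-stationary. Here the output counts as a query.
\end{Theorem}

\begin{proof}[Proof sketch]
Rescale so that $\delta$ and $\epsilon$ are constants and the Lipschitz constant is $L\asymp\kappa$. Change signs, so that we maximize. The coordinates are split into $M$ levels, which will be discovered in order. Let $K=\lceil\sqrt{\ln M}/L\rceil$.

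The first step (Proposition~\ref{prop:P}) builds an $O(L)$-Lipschitz function with values in $[0,2^KM]$. From every point that does not use the last level, a bounded step using one more level gains a unit of value. The value is the average of $K$ accounts, and each such step adds one to every account. Account $j$ has price $2^{-j}$, and $n$ levels can pay a total price of $n$. The ascent paths bend by about $1/(KL)$ at each of about $\ln M$ scales, which our choice of $K$ allows. Cutting off $t$ steps of a path therefore loses about $t/K$ in value, or $t$ units summed over the accounts. Taking these units from the most expensive accounts offsets the growth of all the cheaper ones. So extrapolation can move value into cheap accounts, but it cannot raise the total price.

Ascent steps alone do not rule out $(\delta,\epsilon)$-stationarity, since gradients can cancel where different ascent paths meet. The second step (Proposition~\ref{prop:Q}) removes these points by passing to an envelope that is concave in the \emph{squared} coordinates and then regularizing. This does not increase the Lipschitz constant. Before the last level, the only stationary points left are saddles at which the sequence of coordinates drops abruptly to zero. A small local term removes these and gives a smooth chain of length $M$.

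Finally, we replace each coordinate by a block that takes about $L^2$ queries to discover, and we rotate at random. This forces $ML^2$ queries with a gap of $O(2^KM)$.
\end{proof}

\section{Conclusion}

We have determined the dimension-free complexity of finding $(\delta,\epsilon)$-stationary points at all radii, up to the constants in \eqref{eq:main}. The online-to-non-convex conversion is optimal on an exponentially larger range than its original lower bound covers. Beyond that range it can be accelerated, and recursive extrapolation achieves the right order of saving in the exponent. Exact gradients and function values do not change this picture.

Two limitations should be stated. First, the constants $c$ and $C$ in the exponents of \eqref{eq:main} are different, so the two sides agree up to a constant factor only when $\ln\Lambda=O(\kappa^2)$. In general they agree up to a constant factor in the logarithm of the saving. Second, the worst-case saving appears only at extremely small radii, and we make no claim of practical speed-up. It would be interesting to find the sharp constant, and to learn what replaces $\sqrt{\ln\Lambda}$ in norms that lack the parallelogram law.

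\appendix

\section{Proof of Lemma~\ref{lem:otnc}}\label{app:otnc}

The argument is that of \citet[Theorems 7 and 8]{cutkosky2023}, stopped before expectations are taken. The distance bound follows from $\|\Delta_n\|\le D$. Let $\nabla_n=\int_0^1\nabla F(x_{n-1}+s\Delta_n)\,\mathrm ds$. Choose $u^k$ of norm $D$ with $\langle\overline\nabla^k,u^k\rangle=-D\|\overline\nabla^k\|$, and write $\sum_{n\in k}$ for a sum over epoch $k$. Since $F(x')-F(x)=\sum_n\langle\nabla_n,\Delta_n\rangle$,
\begin{align*}
F(x')-F(x)+\delta\sum_k\|\overline\nabla^k\|
={}&\sum_n\langle\nabla_n-g_n,\Delta_n\rangle+\sum_k\sum_{n\in k}\langle g_n,\Delta_n-u^k\rangle\\
&+\sum_k\Big\langle\sum_{n\in k}(g_n-\nabla F(w_n)),u^k\Big\rangle~.
\end{align*}
Online gradient descent started at $0$ with step size $h$ has regret at most $\frac{D^2}{2h}+\frac h2\sum_n\|g_n\|^2$ against every vector of norm at most $D$ \citep{zinkevich2003}. So the right-hand side is at most
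\[
\mathcal E\triangleq\Big|\sum_n\langle\nabla_n-g_n,\Delta_n\rangle\Big|
+\frac{BDG\sqrt T}{2}+\frac{D}{2G\sqrt T}\sum_n\|g_n\|^2
+D\sum_k\Big\|\sum_{n\in k}(g_n-\nabla F(w_n))\Big\|~.
\]
The sequences $\langle\nabla_n-g_n,\Delta_n\rangle$ and $g_n-\nabla F(w_n)$ are martingale differences, with second moments at most $D^2G^2$ and $G^2$. Hence $\E[\mathcal E]\le DG\sqrt{BT}+2BDG\sqrt T\le3B\delta G/\sqrt T$. \qed

\section{Lower Bounds}\label{app:lower}

The notation in this appendix is independent of that used for the algorithm. Fix a real $L\ge1$ and an integer $M\ge2$, and set
\[
K=\Big\lceil\frac{\sqrt{\ln M}}{L}\Big\rceil,\qquad \Gamma=2^KM~.
\]
For a vector $z$ indexed by \emph{levels} $1,\dots,M$, the vectors $z_{>n}$ and $z_{\le n}$ keep the indicated levels and set the others to zero. We call $n\in\{0,\dots,M\}$ a \emph{cut}. Inequalities between vectors are entrywise. The symbol $C_*$ denotes a finite quantity that may depend on $L$ and $M$.

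\subsection{A Lipschitz Function with Ascent Steps Everywhere}

Let $\Y=(\R^{K+1})^M$. An element $y$ has entries $y_i^j$, where $i$ is the level and $j\in\{0,\dots,K\}$ is the \emph{track}. We write $y^j\in\R^M$ for track $j$ and $y_i\in\R^{K+1}$ for level $i$. Let $\Y_n=\{y:y_{>n}=0\}$.

\begin{Proposition}\label{prop:P}
There is a function $P:\Y\to[0,\Gamma]$ such that:
\begin{enumerate}
\item $P$ is $8L$-Lipschitz.
\item $P(y)\le P(y_{\le n})+7\|y_{>n}\|^2+\frac14$ for all $y$ and $n$.
\item If $n<M$ and $y\in\Y_n$, there is $y'\in\Y_{n+1}$ with $\|y'-y\|\le4$ and $P(y')\ge P(y)+1$.
\end{enumerate}
\end{Proposition}

For a vector of accounts $a\in\R_{\ge0}^K$, define its value, its price, and its deficit at cut $n$ by
\[
\bar a=\frac1K\sum_{j=1}^Ka_j,\qquad\Phi(a)=\sum_{j=1}^K2^{-j}a_j,\qquad
e_n(a)=\min\{\bar a-\bar b:\ 0\le b\le a,\ \Phi(b)\le n\}~.
\]
The deficit is non-increasing in $n$. Also let
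\[
\omega(t)=\frac tK+\Big(\frac{t}{KL}\Big)^2,\qquad Z(t)=3\min(t^2,Lt)+t~.
\]
We say that $x\in\Y$ \emph{certifies $a$ at cut $n$} if there is a witness $s$ with $0\le s\le a$ such that
\begin{equation}\label{eq:cert}
\Phi(a-s)\le n,\qquad\omega(s_j)\le\|x^0_{>n}\|^2,\qquad s_j^3\le Ka_j\|x^j_{>n}\|^2\qquad(j=1,\dots,K)~.
\end{equation}
One may think of $s$ as the part of $a$ earned after level $n$. The next lemma says that a small tail can only certify a small deficit.

\begin{Lemma}\label{lem:deficit}
Suppose $x$ certifies $a$ at cut $n$. Then it certifies every $a'$ with $0\le a'\le a$ at cut $n$. Moreover, $e_n(a)\le Z(\|x_{>n}\|)$.
\end{Lemma}

\begin{proof}
Let $s$ be a witness and put $b=a-s$. For $a'$, use $s'=(a'-b)_+$. Then $s'\le s$ and $a'-s'\le b$. Whenever $s'_j>0$ we have $s'_j/a'_j=1-b_j/a'_j\le s_j/a_j$. So \eqref{eq:cert} holds for $a'$.

For the second claim, let $t=\|x_{>n}\|$ and $r=\max_js_j$. From $\omega(r)\le t^2$ we get $r/K\le\min(t^2,Lt)$. If $a_j>0$, then
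\[
s_j=\frac{s_jb_j}{a_j}+\frac{s_j^2}{a_j}\le b_j+\sqrt{s_j^3/a_j}\le b_j+\sqrt K\|x^j_{>n}\|~.
\]
The resulting bound also holds if $a_j=0$. By Cauchy--Schwarz, for every $k\ge0$,
\begin{equation}\label{eq:young}
\sum_{j\le k}s_j\le\sum_{j\le k}b_j+Kt~.
\end{equation}
If $\sum_jb_j\le r$, then $b$ itself shows that $Ke_n(a)\le r+Kt$. Otherwise, let $k$ be the least index with $\sum_{j\le k}b_j>r$. Form $b'$ from $b$ by removing a total of $r$ from the first $k$ entries, keeping them non-negative, and by setting $b'_j=a_j$ for $j>k$. Then
\[
\Phi(b')\le\Phi(b)-r2^{-k}+r\sum_{j>k}2^{-j}\le n~.
\]
Applying \eqref{eq:young} with $k-1$ gives $K(\bar a-\overline{b'})=r+s_k+\sum_{j<k}s_j\le3r+Kt$. In both cases, $e_n(a)\le3r/K+t\le Z(t)$.
\end{proof}

The second lemma says that all accounts can be increased at bounded speed. This is where the choice of $K$ is used.

\begin{Lemma}\label{lem:step}
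Suppose $n<M$ and $x\in\Y_n$ certifies $a$ at every cut. Then some $x'\in\Y_{n+1}$ with $\|x'-x\|\le3$ certifies $a+\one$ at every cut.
\end{Lemma}

\begin{proof}
The witness at cut $n$ must be zero, so $\Phi(a)\le n$. Hence $a_j\le\Gamma$ for all $j$, and $\Phi(a+\one)\le n+1$. Cuts above $n$ are therefore certified by the zero witness. At each cut $k\le n$ we will replace the witness $s$ by $s+\one$, which requires enlarging the tails of $x$.

We first describe an operation on a single track $z\in\R^M$ with $z_{>n}=0$. Let $\varphi$ and $\varphi_+$ be continuous and non-negative on $[0,A]$ and $[0,A+1]$ respectively, with $\varphi>0$ on $(0,A]$. Let $t_k$ be the largest $t\in[0,A]$ such that $\int_0^t\varphi^2\le\|z_{>k}\|^2$. Then $t_0\ge\dots\ge t_n=0$. For $1\le i\le n$, either $t_i=A$ or $\int_0^{t_i}\varphi^2=\|z_{>i}\|^2$, and in both cases $|z_i|\ge\|\varphi\|_{L^2[t_i,t_{i-1}]}$. Define $z'$, with the same signs as $z$, by
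\[
|z'_i|=\max\big(|z_i|,\ \|\varphi_+(\cdot+1)\|_{L^2[t_i,t_{i-1}]}\big)\quad(i\le n),\qquad
z'_{n+1}=\|\varphi_+\|_{L^2[0,1]},\qquad z'_{>n+1}=0~.
\]
By construction, and by the triangle inequality in each $L^2[t_i,t_{i-1}]$,
\begin{align}
\|z'_{>k}\|^2&\ge\int_0^{t_k+1}\varphi_+^2\qquad(k\le n),\label{eq:tails}\\
\|z'-z\|^2&\le\int_0^1\varphi_+^2+\int_0^A\big(\varphi_+(t+1)-\varphi(t)\big)^2\,\mathrm dt~.\label{eq:speed}
\end{align}

On track $j\ge1$, use $A=a_j$, $\varphi(t)=t\sqrt{3/(Ka_j)}$ and $\varphi_+(t)=t\sqrt{3/(K(a_j+1))}$, taking $\varphi=0$ if $a_j=0$. The witness at cut $k$ has $s_j\le t_k$, so \eqref{eq:tails} gives the last condition of \eqref{eq:cert} for $s_j+1$ and $a_j+1$. For $0\le t\le a_j$ we have $0\le\varphi_+(t+1)-\varphi(t)\le\sqrt{3/(K(a_j+1))}$. So the right-hand side of \eqref{eq:speed} is at most $\frac{1+3a_j}{K(a_j+1)}\le\frac3K$.

On track $0$, use $A=\Gamma$ and $\varphi(t)=\varphi_+(t)=\sqrt{\omega'(t)}=\sqrt{KL^2+2t}/(KL)$. Every entry of the witness at cut $k$ is at most $t_k$, so \eqref{eq:tails} gives the middle condition of \eqref{eq:cert} for $s+\one$. The right-hand side of \eqref{eq:speed} is at most
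\[
\omega(1)+\frac1{K^2L^2}\int_0^\Gamma\frac{\mathrm dt}{1+2t}\ \le\ 2+\frac{(K+2)\ln2+\ln M}{2K^2L^2}\ \le\ 4~.
\]
Summing over the tracks gives $\|x'-x\|^2\le7$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:P}]
Call $(a,h,x)\in\R^K_{\ge0}\times\R_{\ge0}\times\Y$ \emph{feasible for $y$} if the following hold at every cut $n$:
\begin{enumerate}
\item[(i)] $e_n(a)\le h+Z(\|y_{>n}\|)$;
\item[(ii)] either $e_n(a)\le h$, or $x$ certifies $a$ at cut $n$.
\end{enumerate}
Let $P(y)$ be the supremum of $\bar a-h-\|x-y\|$ over all feasible triples. The triple $(0,0,y)$ shows that $P\ge0$. Condition (i) at cut $M$ gives $\bar a-h\le\bar b$ for some $b$ with $\Phi(b)\le M$, so $P\le\Gamma$.

\emph{Part 1.} The function $Z$ is $7L$-Lipschitz. A triple feasible for $y$ thus becomes feasible for $y'$ once $h$ is increased by $7L\|y-y'\|$. Its objective drops by at most $(7L+1)\|y-y'\|$.

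\emph{Part 2.} Let $t=\|y_{>n}\|$. Passing from $y$ to $y_{\le n}$ lowers each squared tail norm by at most $t^2$. The map $u\mapsto\min(u,L\sqrt u)$ is $1$-Lipschitz, so increasing $h$ by $3t^2+t$ restores feasibility. The objective drops by at most $3t^2+2t\le7t^2+\frac14$.

\emph{Part 3.} Let $y\in\Y_n$ and let $(a,h,x)$ be feasible for $y$. We find $y'\in\Y_{n+1}$ with $\|y'-y\|\le4$ such that $P(y')$ exceeds the objective of this triple by at least $1$. This suffices, since $P$ attains its maximum on the compact set of such $y'$.

By (i), $e_n(a)\le h$. Let $k\le n$ be the least cut with $e_k(a)\le h$. Condition (ii) then involves $x$ only through lower bounds on $\|x^j_{>l}\|$ for $l<k$. We modify $x$ in two ways. First, in each track, replace the entries at levels $n,\dots,M$ by a single entry at level $n$ that has the same norm and the sign of $y^j_n$. (If $n=0$, replace $x$ by $0$.) Second, give each entry $x^j_i$ the sign of $y^j_i$ and the modulus $\max(|x^j_i|,|y^j_i|)$. Here zero counts as positive. Neither change lowers a relevant tail norm or increases $\|x-y\|$, and now $x\in\Y_n$.

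If $\|x-y\|\ge1$, let $y'=y+(x-y)/\|x-y\|$. No tail norm of $y$ decreases, so the triple is feasible for $y'$, and its objective has grown by $1$.

If $\|x-y\|<1$, let $b$ attain the minimum defining $e_k(a)$, so that $\bar b\ge\bar a-h$. Then $x$ certifies $b$ at cuts below $k$ by Lemma~\ref{lem:deficit}, and at all other cuts by the zero witness. Lemma~\ref{lem:step} gives $y'\in\Y_{n+1}$ with $\|y'-y\|\le4$ that certifies $b+\one$ at every cut. By Lemma~\ref{lem:deficit}, the triple $(b+\one,0,y')$ is feasible for $y'$. Its objective is $\bar b+1\ge\bar a-h+1$.
\end{proof}

\subsection{From Ascent Steps to Large Gradients}

\begin{Proposition}\label{prop:Q}
There is a differentiable function $Q:\R^M\to[0,\Gamma]$ such that:
\begin{enumerate}
\item $Q$ is $8L$-Lipschitz and $84$-smooth.
\item Each $\partial_iQ(z)$ is a non-negative multiple of $z_i$, and $\langle\nabla Q(z),z\rangle\le2\Gamma$.
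\item If $n<M$ and $\|z_{>n}\|\le1/20$, then $\|\nabla Q(z)\|\ge\|z_{>n}\|/100$.
\end{enumerate}
\end{Proposition}

\begin{proof}
Let $\mathcal G=\{g\in\R^M:0\le g_1\le\dots\le g_M\le7\}$. For $g\in\mathcal G$ and $x,z\in\R^M$, define
\begin{gather*}
\Psi(g)=\sup_{y\in\Y}\Big[P(y)-\sum_ig_i\|y_i\|^2\Big],\qquad
\hat P(x)=\min_{g\in\mathcal G}\Big[\Psi(g)+\sum_ig_ix_i^2\Big],\\
Q(z)=\max_{x}\Big[\hat P(x)-14\|x-z\|^2\Big]~.
\end{gather*}
The function $\Psi$ is convex and lower semicontinuous, and all three functions take values in $[0,\Gamma]$. Since $\hat P(x)-7\|x\|^2$ is concave, $14\|x\|^2-\hat P(x)$ is $14$-strongly convex. Its convex conjugate at $28z$ equals $Q(z)+14\|z\|^2$. Hence the maximizer $x=x(z)$ is unique and $2$-Lipschitz, and $\nabla Q(z)=28(x-z)$. This proves smoothness.

Fix $z$. The function $\Psi(g)+\sum_ig_ix_i^2-14\|x-z\|^2$ is convex and lower semicontinuous in $g$ on the compact convex set $\mathcal G$. It is strongly concave in $x$, uniformly in $g$. By the minimax theorem \citep{sion1958}, it has a saddle point $(g,x)$. Write $gx$ for the entrywise product. Optimality in $x$ gives
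\[
\nabla Q(z)=2gx,\qquad z_i=(1-g_i/14)x_i~.
\]
So $x_i$ lies between $z_i$ and $2z_i$. Part 2 follows, because $\langle\nabla Q(z),z\rangle\le2\sum_ig_ix_i^2\le2\hat P(x)$. Optimality in $g$ gives
\begin{equation}\label{eq:optg}
\Psi(g)-\Psi(g')\le\sum_i(g'_i-g_i)x_i^2\qquad\text{for all }g'\in\mathcal G~.
\end{equation}
We use this with two choices of $g'$.

For the Lipschitz bound, take $t>0$ and $g'_i=g_i/(1+tg_i)$. Given $y\in\Y$, let $\tilde y_i=y_i/(1+tg_i)$. Then $\sum_ig'_i\|y_i\|^2=\sum_ig_i\|\tilde y_i\|^2+\|y-\tilde y\|^2/t$, and therefore
\[
P(y)-\sum_ig'_i\|y_i\|^2\le\Psi(g)+8L\|y-\tilde y\|-\frac{\|y-\tilde y\|^2}{t}\le\Psi(g)+16L^2t~.
\]
Thus $\Psi(g')\le\Psi(g)+16L^2t$, and \eqref{eq:optg} gives $\sum_ig_i^2x_i^2/(1+tg_i)\le16L^2$. Letting $t\to0$ shows that $\|\nabla Q(z)\|\le8L$.

For Part 3, suppose first that $g_{n+1}\ge1/200$. Since $g$ is non-decreasing, $\|2gx\|\ge\|z_{>n}\|/100$, as required. Suppose instead that $g_{n+1}<1/200$. Define $g'\in\mathcal G$ by $g'_i=g_i+64g_i^2$ for $i\le n$ and $g'_i=7$ for $i>n$. Given any $y\in\Y$, let $y'$ be the point obtained from $y_{\le n}$ by Part 3 of Proposition~\ref{prop:P}. The difference $y'-y_{\le n}$ lies in $\Y_{n+1}$ and has norm at most $4$, so
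\[
\sum_ig_i\|y'_i\|^2\le\sum_{i\le n}g_i\|y_i\|^2+8\Big(\sum_{i\le n}g_i^2\|y_i\|^2\Big)^{1/2}+16g_{n+1}\le\sum_{i\le n}g'_i\|y_i\|^2+0.33~.
\]
Here we used $8s\le64s^2+\frac14$. By Parts 2 and 3 of Proposition~\ref{prop:P},
\[
P(y)-7\|y_{>n}\|^2\le P(y')-\frac34\le\Psi(g)+\sum_{i\le n}g'_i\|y_i\|^2-0.42~.
\]
Hence $\Psi(g')\le\Psi(g)-0.42$. Since $\|x_{>n}\|\le1/10$, inequality \eqref{eq:optg} gives
\[
0.42\le64\|gx\|^2+7\|x_{>n}\|^2\le16\|\nabla Q(z)\|^2+0.07~.
\]
So $\|\nabla Q(z)\|\ge1/10$, which is more than enough.
\end{proof}

\subsection{A Smooth Chain}

Fix a $C^\infty$ non-increasing function $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.

\begin{Lemma}\label{lem:f}
There are a universal constant $\eta\in(0,1/2]$ and a function $f:\R^M\to[-\Gamma,\infty)$ such that:
\begin{enumerate}
\item $f$ is $CL$-Lipschitz and $C$-smooth, $f\le2$ on $[-1,1]^M$, and $\langle\nabla f(w),w\rangle\ge-C_*$ for all $w$.
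\item At most one coordinate with $|w_i|\le1$ has $\partial_if(w)\ne0$, and for that coordinate $|\partial_if(w)|\le1$.
\item On the set where $|w_i|\le1$ for all $i>n$, the function $f$ depends only on $w_1,\dots,w_{n+1}$.
\item If $w_M\le1$, then $\|\nabla f(w)\|\ge\eta$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $p_i=(w_i-1)_+$ and $q_i=(-w_i-1)_+$, and put $U_n=\|p_{>n}\|^2+\|q_{>n}\|^2$. Let $A_0=1$, and let $A_n=1-\chi(80p_n)$ for $n\ge1$. Define
\[
S(w)=\sum_{n=0}^{M-1}A_n\,\chi(200^2U_n)\,w_{n+1},\qquad f(w)=-Q(p)+\sqrt{1+\|q\|^2}-\eta S(w)~.
\]
On the closed support of the $n$th summand of $S$ we have $\sqrt{U_n}\le\sqrt2/200<1/80$, and also $p_n\ge1/80$ if $n\ge1$. These supports are therefore disjoint. On the $n$th support, $|w_i|\le2$ for all $i>n$. The function $U_n$ is $2$-smooth with $\|\nabla U_n\|=2\sqrt{U_n}$. It follows that $|S|\le2$ and that $S$ is $C$-Lipschitz and $C$-smooth. Moreover, $\partial_iS(w)\ne0$ only if $|w_i|\le2$.

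Because $\partial_iQ(z)=0$ whenever $z_i=0$, the function $w\mapsto Q(p)$ is continuously differentiable with gradient $\nabla Q(p)$. Thus
\begin{equation}\label{eq:gradf}
-\nabla f(w)=\nabla Q(p)+\frac{q}{\sqrt{1+\|q\|^2}}+\eta\nabla S(w)~.
\end{equation}
The first two terms are non-negative vectors with disjoint supports. The bounds on the values, the Lipschitz constant and the smoothness of $f$ are now immediate. To finish Part 1, note that $\langle\nabla Q(p),w\rangle\le2\Gamma+\|\nabla Q(p)\|_1$, that $\langle q,w\rangle\le0$, and that $\langle\nabla S,w\rangle\le2\|\nabla S\|_1$.

If $|w_i|\le1$, then $\partial_if=-\eta A_{i-1}\chi(200^2U_{i-1})$. Disjointness of the supports gives Part 2. This derivative vanishes if also $i\ge2$ and $|w_{i-1}|\le1$, which gives Part 3.

For Part 4, choose $\eta$ so small that $\eta(1+\sup\|\nabla S\|)\le10^{-5}$ for all $M$. If the sum of the first two terms in \eqref{eq:gradf} has norm at least $10^{-5}$, we are done. Otherwise, $\|\nabla Q(p)\|<10^{-5}$ and $\|q\|<2\cdot10^{-5}$. Let $n$ be the least cut with $\|p_{>n}\|\le1/20$. We have $n<M$ because $p_M=0$. Proposition~\ref{prop:Q} gives $\|p_{>n}\|<10^{-3}$. Hence $\sqrt{U_n}<1/200$, and if $n\ge1$ then $p_n>1/40$ by minimality of $n$. So $S=w_{n+1}$ near $w$, and \eqref{eq:gradf} gives $-\partial_{n+1}f(w)\ge\eta$.
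\end{proof}

\subsection{Defining the Hard Instance}

We next replace each coordinate by a block of $\ell=4m+1$ coordinates. We take $m=\lceil L^2\rceil$ for Theorem~\ref{thm:lower} and $m=0$ for Theorem~\ref{thm:smooth}. As in \citet{kornowski2026}, a shifted median reveals a block one coordinate at a time. Using the median everywhere would multiply our Lipschitz constant by $\sqrt\ell$, so we switch to a trimmed mean away from zero.

Call a set $I$ of coordinates of $(\R^\ell)^M$ \emph{admissible} if, for some $n<M$, it consists of all of blocks $1,\dots,n$ and at most $m$ coordinates of block $n+1$. We call block $n+1$ the \emph{current block}.

\begin{Lemma}\label{lem:blocks}
There are a universal constant $\delta_0\in(0,1/4]$, a number $\alpha>0$ and a function $\tilde f:(\R^\ell)^M\to\R$ such that:
\begin{enumerate}
\item $\tilde f$ is $CL$-Lipschitz, $\tilde f(0)-\inf\tilde f\le2\Gamma$, and $\langle\nabla\tilde f(u),u\rangle\ge-C_*$ almost everywhere. If $m=0$, then $\tilde f$ is $C$-smooth.
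\item Let $I$ be admissible and let $u^\circ$ be supported on $I$. There is a coordinate $k\notin I$ in the current block such that, on the cube $\{u:\|u-u^\circ\|_\infty<\alpha\}$, the function $\tilde f$ depends only on the coordinates in $I\cup\{k\}$.
\item For each $u_0$ in such a cube, there is a unit vector $W$ with $\langle\nabla\tilde f(u),W\rangle\ge\eta/4$ for almost every $u$ within distance $2\delta_0$ of $u_0$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Choose $\delta_0$ so that $\nabla f$ varies by at most $\eta/6$ over distance $5\delta_0$, and let $\tau=\delta_0/\sqrt M$. For $v\in\R^\ell$ with sorted entries $v_{(1)}\le\dots\le v_{(\ell)}$, set
\[
\med(v)=\sqrt\ell\,v_{(2m+1)},\qquad\tm(v)=\frac{\sqrt\ell}{2m+1}\sum_{k=m+1}^{3m+1}v_{(k)}~.
\]
These maps are $\sqrt\ell$-Lipschitz and $\sqrt2$-Lipschitz respectively. Both increase at unit rate in the direction $\one/\sqrt\ell$. Let $\rho(v)$ be the projection of $\med(v)$ onto the interval with center $\tm(v)$ and radius $(\tau-|\tm(v)|/2)_+$. Then $\rho$ is continuous and piecewise affine with finitely many pieces, and $|\rho-\tm|\le\tau$. Almost everywhere,
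\begin{equation}\label{eq:rho}
\langle\nabla\rho,\one/\sqrt\ell\rangle\in[\tfrac12,\tfrac32],\qquad\|\nabla\rho\|\le3\sqrt\ell,\qquad\|\nabla\rho\|\le\sqrt2\ \text{ if }|\rho|>1~.
\end{equation}
The last bound holds because $\rho=\tm$ near any point with $|\rho|>1$. Further, suppose that all but at most $m$ entries of $v$ have modulus at most $\tau/(4\sqrt\ell)$. Then $|\med(v)|,|\tm(v)|\le\tau/4$, and so
\begin{equation}\label{eq:small}
\rho(v)=\med(v)\in[-1,1]~.
\end{equation}
Let $\alpha=\tau/(4\sqrt\ell(4\ell+1))$ and $o=4\alpha(1,2,\dots,\ell)$. Writing $u^{(i)}$ for block $i$, define
\[
w_i(u)=\rho(u^{(i)}+o),\qquad\tilde f(u)=f(w(u))~.
\]

\emph{Part 1.} By \eqref{eq:rho} and Part 2 of Lemma~\ref{lem:f}, $\|\nabla\tilde f\|^2\le2\|\nabla f\|^2+9\ell\le CL^2$ almost everywhere. By \eqref{eq:small}, $w(0)\in[-1,1]^M$, so the gap is at most $\Gamma+2\le2\Gamma$. The quantity $\langle\nabla w_i(u),u\rangle-w_i(u)$ is constant on each affine piece, and $\nabla f$ is bounded. So $\langle\nabla\tilde f(u),u\rangle$ differs from $\langle\nabla f(w),w\rangle$ by a bounded amount. If $m=0$, then $\rho$ is the identity and $\tilde f$ is a translate of $f$.

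\emph{Part 2.} On the cube, \eqref{eq:small} applies to the current block $n+1$ and to all later blocks. By Part 3 of Lemma~\ref{lem:f}, $\tilde f$ depends there only on blocks $1,\dots,n$ and on the middle entry of $u^{(n+1)}+o$. Let $b$ be the value of that middle entry at $u^\circ$. Throughout the cube, its distance from $b$ is less than $\alpha$. The offsets are $4\alpha$ apart, so at most one coordinate $k\notin I$ of the block has $|o_k-b|<2\alpha$. If there is none, choose $k\notin I$ in the block arbitrarily. Every other entry outside $I$ stays at distance more than $\alpha$ from $b$. It therefore remains strictly on one side of the middle entry and does not affect it.

\emph{Part 3.} By \eqref{eq:small}, $w_M(u_0)\le1$, so $\xi=\nabla f(w(u_0))$ has norm at least $\eta$. Let $W$ be the unit vector whose $i$th block is $\xi_i\one/(\sqrt\ell\|\xi\|)$. If $\|u-u_0\|\le2\delta_0$, then
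\[
\|w(u)-w(u_0)\|\le2\sqrt2\delta_0+2\tau\sqrt M\le5\delta_0,
\]
and hence $\|\nabla f(w(u))-\xi\|\le\eta/6$. By \eqref{eq:rho}, for almost every such $u$ there are $\theta_i\in[\frac12,\frac32]$ with
\[
\langle\nabla\tilde f(u),W\rangle=\sum_i\theta_i\,\partial_if(w(u))\frac{\xi_i}{\|\xi\|}\ge\frac{\|\xi\|}2-\frac32\cdot\frac\eta6\ge\frac\eta4~.\qedhere
\]
\end{proof}

\subsection{Randomized Algorithms and Rescaling}\label{app:rotation}

It remains to hide the coordinates and to handle queries of large norm. Following \citet{carmon2020} and \citet{cutkosky2023}, we use a random rotation, a bounded change of variables, and a radial penalty. For a $d\times M\ell$ matrix $V$ with orthonormal columns, define
\[
\pi(x)=\chi\Big(\frac{\|x\|}{4R}\Big)x,\qquad
F_V(x)=\tilde f(V^\top\pi(x))+L'\int_0^{\|x\|}\big(1-\chi(s/R)\big)\,\mathrm ds~.
\]
The map $\pi$ is $C$-Lipschitz, has norm at most $8R$, and is the identity on the ball of radius $4R$. Choose $L'=CL\ge4$ so that both $\tilde f$ and the first term of $F_V$ are $L'/4$-Lipschitz. Then choose $R=32(C_*+L')/\eta$, with $C_*\ge0$ as in Lemma~\ref{lem:blocks}. The function $F_V$ is $C_1L$-Lipschitz for a universal $C_1$, and its gap at $0$ is at most $2\Gamma$. The Jacobian of $\pi$ is $C/R$-Lipschitz and $R\ge L'$. So if $m=0$, then $F_V$ is also $C_2$-smooth for a universal $C_2$.

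\begin{Lemma}\label{lem:rotation}
Let $\epsilon_0=\eta/25$ and let $d$ be sufficiently large. For every randomized algorithm using a local oracle, there is a $V$ such that, with probability at least $9/10$, none of its first $M(m+1)$ queries is a $(\delta_0,\epsilon_0)$-stationary point of $F_V$.
\end{Lemma}

\begin{proof}
\emph{Non-stationarity.} Suppose $u_0=V^\top\pi(x_0)$ lies in one of the cubes of Lemma~\ref{lem:blocks}, and let $W$ be the corresponding unit vector. We exhibit $W'$ with $\|W'\|\le3$ such that $\langle\nabla F_V(x),W'\rangle\ge\eta/8$ for almost every $x$ within distance $2\delta_0$ of $x_0$. Null sets may be ignored when forming Clarke subdifferentials \citep[Theorem 2.5.1]{clarke1990}. It follows that every element of $\partial_{\delta_0}F_V(x_0)$ has norm at least $\eta/24>\epsilon_0$.

If $\|x_0\|\le R/2$, take $W'=VW$. In the remaining cases write $\hat x=x/\|x\|$ and note that $\langle\hat x,\hat x_0\rangle\ge1/2$. If $\|x_0\|\ge3R$, take $W'=\hat x_0$, for which the inner product is at least $L'/2-L'/4\ge1$. Otherwise take $W'=VW+2\hat x_0$. In this case $\nabla F_V(x)=V\nabla\tilde f(u)+t\hat x$, where $u=V^\top x$ and $t\ge0$. We have $\langle\hat x,W'\rangle\ge0$ and
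\[
\langle V\nabla\tilde f(u),W'\rangle\ge\frac\eta4+\frac{2}{\|x_0\|}\Big(\langle\nabla\tilde f(u),u\rangle-L'\|x-x_0\|\Big)\ge\frac\eta4-\frac{4(C_*+L')}{R}=\frac\eta8~.
\]

\emph{Information.} Fix the random seed of the algorithm and draw $V$ uniformly. Consider a simulated run that maintains a set $I$ of revealed columns, initially empty. On a query $x$, let $u^\circ$ be $V^\top\pi(x)$ with its coordinates outside $I$ set to zero, and let $k$ be given by Part 2 of Lemma~\ref{lem:blocks}. Answer the query according to $F_{V'}$, where $V'$ is $V$ with its columns outside $I\cup\{k\}$ set to zero. Then add $k$ to $I$. If the current block now has $m+1$ revealed coordinates, add the rest of that block too. The set $I$ is admissible before each of the first $M(m+1)$ queries.

In this run, each query and each choice of columns to reveal is determined by the columns revealed earlier. Conditionally on those, every unrevealed column $v$ is uniform on the unit sphere of a subspace of dimension at least $d-M\ell$. By Chebyshev's inequality,
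\[
\Pr\big[|\langle v,\pi(x)\rangle|\ge\alpha\big]\le\frac{64R^2}{\alpha^2(d-M\ell)}~.
\]
Take $d$ so large that the union of these events, over the first $M(m+1)$ queries and all unrevealed columns, has probability at most $1/10$. Outside this union, $V^\top\pi(x)$ lies in the open cube around $u^\circ$ at every query. Then $F_V$ and $F_{V'}$ agree near $x$, so by induction the simulated run is the true run on $F_V$. By the first part of the proof, none of its queries is stationary. Averaging over the seed and then fixing a suitable $V$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set
\[
L=\frac{\epsilon_0\kappa}{C_1},\qquad M=\Big\lfloor\frac{\epsilon_0\delta_0}{4}\,\Lambda\,2^{-\sqrt{\ln\Lambda}/L}\Big\rfloor,\qquad
F(x)=\frac{\epsilon\delta}{\epsilon_0\delta_0}F_V\Big(\frac{\delta_0x}{\delta}\Big)~.
\]
When $\kappa$ and $\Lambda$ exceed a universal constant, $L\ge1$ and $2\le M\le\Lambda$. The function $F$ is $G$-Lipschitz. Since $K\le1+\sqrt{\ln\Lambda}/L$, we have $2\Gamma\le\epsilon_0\delta_0\Lambda$, so the gap of $F$ is at most $\epsilon\delta\Lambda=\gamma$. Moreover,
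\[
\partial_\delta F(x)=\frac{\epsilon}{\epsilon_0}\,\partial_{\delta_0}F_V\Big(\frac{\delta_0x}{\delta}\Big)~.
\]
Lemma~\ref{lem:rotation} with $m=\lceil L^2\rceil$ therefore rules out $(\delta,\epsilon)$-stationary points among the first $M(m+1)\ge c\kappa^2\Lambda\exp(-C\sqrt{\ln\Lambda}/\kappa)$ queries.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}, Part 2]
Use the same parameters with $m=0$ and $\delta=C_2\delta_0\epsilon/(\epsilon_0H)$. Then $F$ is also $H$-smooth, and $\Lambda$ is a universal constant times $\Lambda_H$. A point that is not $(\delta,\epsilon)$-stationary has $\|\nabla F(x)\|>\epsilon$. So Lemma~\ref{lem:rotation} gives a lower bound of $M\ge c\Lambda_H\exp(-C\sqrt{\ln\Lambda_H}/\kappa)$ queries.
\end{proof}

\end{document}
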